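\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\bm{x}}
\newcommand{\Rpsi}{R^{\psi}_{\mathrm{LM}}}
\newcommand{\Rhat}{\widehat{R}^{\psi}_{\mathrm{LM}}}

\title{A Direct Consistency Proof for Regression with Interval Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits \emph{regression with interval targets} (RIT), for which \citet{cheng2023} showed that the limiting method is statistically consistent. Their estimation error bound rests on a uniform convergence theorem whose proof needs symmetrization, McDiarmid's inequality, Massart's lemma, and Sauer's lemma. We give a self-contained proof that invokes none of these. First, we show that one more training example raises the relevant exponential moment by at most a constant times the gain from cutting the hypothesis class in two at random. Second, we prove a short maximum principle for quantities controlled by such a gain. Together, the two lemmas yield the original bound under the original hypotheses, with smaller constants.
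\end{abstract}

\section{Introduction}

\emph{Regression} asks for a model that predicts a real number from a feature vector. Its standard theory presumes that this number is recorded for every training example. When exact measurements are expensive, the learner receives weaker information, and one has to show that this information still determines a good model.

In \emph{regression with interval targets} (RIT), the learner sees an interval around each target instead of the target. \citet{cheng2023} studied the \emph{limiting method}, which charges a prediction its distance to the interval. Their main result is that this method is statistically consistent. It has a population part, saying that the risk minimizer is the fully supervised one (their Theorems 4.1 and 4.2), and a finite-sample part, the estimation error bound (their Theorem 4.4).

Nearly all of the difficulty lies in the finite-sample part, which they obtain from Theorem 10.6 of \citet{mohri2012}. The proof of that theorem uses a second sample to make the hypothesis class effectively finite, and then counts it. We instead add the training examples one at a time and compare every hypothesis with the current leader. Our contributions are the following:
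\begin{itemize}
\item We replace the uniform convergence machinery by two elementary lemmas about a single operation, a \emph{random cut} of the class (Lemmas~\ref{lem:step} and~\ref{lem:max}).
\item We deduce the estimation error bound at full strength (Theorem~\ref{thm:main}). It needs no realizability assumption, and the constant $\sqrt8$ in its complexity terms becomes $\sqrt3$.
\item We prove the two population statements together (Theorem~\ref{thm:model}), under a condition that covers both the small ambiguity assumption and the data model of \citet{cheng2023}.
\end{itemize}

\section{Related Work}

\noindent\textbf{Interval and set-valued targets.}
The ambiguity degree comes from partial-label classification \citep{cour2011}, where \citet{liu2014} used it to analyze empirical risk minimization. Hinge losses for intervals appear in \citet{drouin2017}. \citet{pukdee2025} treat RIT for Lipschitz classes without the small ambiguity assumption. They also outline the consistency argument for the limiting method, with a Rademacher complexity bound as its statistical step.

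\smallskip
\noindent\textbf{Uniform convergence.}
Inequalities such as Eq.~\eqref{eq:tail} below go back to \citet{vc1971}, and sharper ones are known \citep{talagrand1994}. Our contribution is the proof. \citet{devroye1982} obtained the exponent $2n\varepsilon^2$ from a long ghost sample, a method refined by \citet[Chapter 3]{catoni2007}. \citet{csikos2020} avoid symmetrization for finite set systems, but still count traces. \citet{adams2010} construct shattered sets directly from a failure of uniform convergence. Their argument covers ergodic sampling and gives no rate.

\smallskip
\noindent\textbf{Shattering as a potential.}
Our only combinatorial input, Eq.~\eqref{eq:pajor}, is the observation that drives the proof of Sauer's lemma by \citet{pajor1985}. The probability that a subclass shatters random points was used in active learning by \citet{hanneke2012}. \citet{hanneke2026} use weighted shattering to bound cardinalities and packing numbers. Comparison with a supersolution, as in Lemma~\ref{lem:max}, is a standard device of potential theory. We have not found Lemma~\ref{lem:step}, or this use of a shattering potential to control an exponential moment, in earlier work.

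\section{Regression with Interval Targets}

\noindent\textbf{Notations.}
Let $(\x,y,S)$ be a random triple consisting of an instance, a real target, and an interval $S=[\underline y,\overline y]$ with $y\in S$ almost surely. The training set consists of $n$ independent copies $(\x_i,S_i)$ of $(\x,S)$. For $f$ in a hypothesis class $\F$, the supervised risk is $R(f)=\E[\ell(f(\x),y)]$, where the loss $\ell\ge0$ vanishes exactly when its arguments agree. We write $a_+=\max(a,0)$.

As is implicit in \citet{cheng2023}, the suprema and events that occur are taken to be jointly measurable. This holds for countable classes and, after completion, for Borel-parametrized ones. Uniform convergence can fail without some condition of this kind \citep{blumer1989,campos2026}.

\smallskip
\noindent\textbf{Ambiguity condition.}
Put $\gamma(\x,y,y')=\Pr[y'\in S\mid\x,y]$. For the population statements only, we assume that for almost every $(\x,y)$,
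\begin{equation}\label{eq:amb}
\gamma(\x,y,y')<1\qquad\text{for all }y'\ne y.
\end{equation}
The small ambiguity assumption asks for more, namely that the supremum of these probabilities be less than $1$.

\smallskip
\noindent\textbf{Data generation process.}
In the model of \citet{cheng2023}, the pair $(y-\underline y,\overline y-y)$ is uniform on the triangle $\{(a,b):a,b\ge0,\ a+b\le q\}$, independently of $(\x,y)$. The event $y'\in S$ is a similar triangle with legs $(q-|y'-y|)_+$, so
\[
\gamma(\x,y,y')=\bigl(1-|y'-y|/q\bigr)_+^2 .
\]
This model therefore satisfies Eq.~\eqref{eq:amb}, even though $\gamma\to1$ as $y'\to y$.

\section{The Proposed Analysis}

We first bound the deviations of a general function class, and then apply the bound to the limiting method. Complete proofs are in the appendices.

\subsection{The Random Cut Method}

Let $\G$ be a nonempty class of $[0,1]$-valued functions on a probability space $(\mathcal Z,P)$, and let $z_1,z_2,\dots$ be independent with law $P$. Write $Pg=\int g\,\mathrm dP$ and $P_ng=\frac1n\sum_{i=1}^n g(z_i)$.

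A \emph{cut} is a pair $(z,r)\in\mathcal Z\times[0,1]$. It divides any $H\subseteq\G$ into two sides,
\[
H^+=\{g\in H:g(z)>r\},\qquad H^-=\{g\in H:g(z)\le r\}.
\]
We say that $H$ \emph{shatters} $k$ cuts if each of the $2^k$ choices of sides is realized by a member of $H$. For $k=0$ this means $H\neq\emptyset$. The \emph{pseudo-dimension} $d$ of $\G$ is the largest number of cuts that $\G$ shatters, and we assume it is finite. When $d=0$, we read $d$-th powers as $1$ and terms $d\log(\cdot/d)$ as $0$.

A \emph{cell} is a subclass obtained from $\G$ by choosing a side of each of finitely many cuts. In particular, $\G$ is a cell. A \emph{random cut} has $z\sim P$ and an independent uniform $r$. For a bounded function $\Psi$ on cells, its gain from a random cut is
\[
\Delta\Psi(H)=\E\bigl[\Psi(H^+)+\Psi(H^-)\bigr]-\Psi(H).
\]
The operator $\Delta$ is linear.

Fix an $L$-Lipschitz function $\varphi:[-1,1]\to[0,\infty)$ such that the factors $u_g(z)=\varphi(Pg-g(z))$ satisfy $Pu_g\le1$ for all $g\in\G$. The main example is an exponential. With $\sup\emptyset=0$, define
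\[
\Phi_j(H)=\E\sup_{g\in H}\prod_{i=1}^j u_g(z_i).
\]
Thus $\Phi_0=1$ on nonempty cells.

\begin{lemma}\label{lem:step}
For every $j\ge0$, we have $\Delta\Phi_j\ge0$ and $\Phi_{j+1}\le\Phi_j+2L\,\Delta\Phi_j$ on every nonempty cell.
\end{lemma}

The reason is that a function can gain on the one with the largest product only to the extent that the two differ. To the same extent, a random cut puts them on opposite sides, where both are counted.

\begin{lemma}\label{lem:max}
Let $K\ge0$, and let $\Psi$ be a bounded nonnegative function on cells with $\Psi(\emptyset)=0$. If $\Psi\le1+K\Delta\Psi$ on every nonempty cell, then $\Psi(\G)\le(1+K)^d$.
\end{lemma}

Lemma~\ref{lem:max} is the only place where the definition of $d$ is used. By Lemma~\ref{lem:step}, a geometrically weighted average of $\Phi_0,\dots,\Phi_n$ satisfies its hypothesis. This gives the following theorem.

\begin{theorem}\label{thm:dev}
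Let $n\ge d$. Then
\begin{equation}\label{eq:moment}
\Phi_n(\G)\le e^d\,(1+2Ln/d)^d .
\end{equation}
Consequently, for every $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\Pr\Bigl[\,\sup_{g\in\G}(Pg-P_ng)>\varepsilon\Bigr]\le(en/d)^{6d}\,e^{-2n\varepsilon^2}.
\end{equation}
\end{theorem}

\subsection{Consistency of the Limiting Method}

The limiting method has the risk $R_{\mathrm{LM}}(f)=\Pr[f(\x)\notin S]$ and the surrogate loss
\[
\psi_{\mathrm{LM}}(f(\x),S)=(\underline y-f(\x))_++(f(\x)-\overline y)_+ .
\]
Let $\Rpsi(f)$ be the expectation of this loss and $\Rhat(f)$ its average on the training set.

\begin{theorem}\label{thm:model}
Assume Eq.~\eqref{eq:amb}, and let $f^\star\in\F$ satisfy $R(f^\star)=0$. Then $R$, $R_{\mathrm{LM}}$, and $\Rpsi$ have the same minimizers in $\F$, namely those $f$ with $f(\x)=f^\star(\x)$ almost surely.
\end{theorem}

This contains Theorems 4.1 and 4.2 of \citet{cheng2023}. Its proof is their identification argument, condensed so that it handles both losses at once.

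\smallskip
\noindent\textbf{Estimation error.}
We now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that $(\underline y-f(\x))_+\le M$ and $(f(\x)-\overline y)_+\le M'$ for all $f\in\F$ and all possible examples $(\x,S)$. Let the classes
\[
\{(\x,\underline y)\mapsto(\underline y-f(\x))_+:f\in\F\}
\quad\text{and}\quad
\{(\x,\overline y)\mapsto(f(\x)-\overline y)_+:f\in\F\}
\]
have pseudo-dimensions $d,d'\le n$. Fix any $f^\star\in\F$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $\widehat f$ of $\Rhat$ over $\F$ satisfies
\[
\Rpsi(\widehat f)-\Rpsi(f^\star)\le
M\sqrt{\frac{3d\log\frac{en}{d}}{n}}
+M'\sqrt{\frac{3d'\log\frac{en}{d'}}{n}}
+2(M+M')\sqrt{\frac{\log\frac3\delta}{2n}} .
\]
\end{theorem}

Theorem 4.4 of \citet{cheng2023} follows by enlarging $3d$, $3d'$, and $3/\delta$ to $8d$, $8d'$, and $4/\delta$. The condition $d,d'\le n$ is implicit there, being the range of the estimate from Sauer's lemma that produces $\log(en/d)$.\footnote{It cannot simply be dropped. Let $\x$ be uniform on $d'=\lfloor en\rfloor$ points, let $S=\{0\}$, and let $\F$ consist of all $\{0,1\}$-valued functions. The formula is then $O(n^{-1/2})$, but the empirical minimizer that equals $1$ on unseen points has excess risk at least $1/2$.}

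In the realizable case, a linear $\varphi$ in Eq.~\eqref{eq:moment} gives the faster rate familiar from classification \citep{blumer1989,liu2014}.

\begin{corollary}\label{cor:fast}
If, in addition, $R(f^\star)=0$, then with probability at least $1-\delta$ every empirical minimizer satisfies
\[
\Rpsi(\widehat f)\le\frac1n\Bigl(Md\log_2\frac{3en}{d}+M'd'\log_2\frac{3en}{d'}+(M+M')\log_2\frac2\delta\Bigr).
\]
\end{corollary}

\section{Comparison with Earlier Proofs}

Table~\ref{tab:compare} lists what each route to the estimation error bound needs once its citations are expanded. Besides the original proof, we include the long ghost sample method \citep{devroye1982,catoni2007}, the leanest earlier route we know to the exponent $2n\varepsilon^2$. All three routes end with the same decomposition of the excess risk.

\begin{table}[ht]
\centering
\caption{Ingredients of the uniform deviation bound.}
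\label{tab:compare}
\small
\begin{tabular}{lccc}
\toprule
Ingredient & Original proof & Long ghost sample & This paper\\
\midrule
Exponential moment of one function & yes & yes & yes\\
McDiarmid's inequality & yes & no & no\\
Rademacher variables & yes & no & no\\
Exchanging examples with a second sample & yes & yes & no\\
Sauer's lemma and its binomial estimate & yes & yes & no\\
Union bound or Massart's lemma over traces & yes & yes & no\\
Lemmas~\ref{lem:step} and~\ref{lem:max} & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

The earlier routes need a second sample because $Pg$ is not determined by the values of $g$ on the training set. In our proof, a single pointwise inequality, Eq.~\eqref{eq:key}, controls the new value $g(z)$, and its integral controls $Pg$. The class therefore never has to be made finite. The uniform threshold in a cut also treats real values directly, with no separate reduction to classifiers.

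\section{Conclusion}

We gave a self-contained proof that the limiting method for RIT is consistent, including its estimation error bound with smaller constants. The proof compares the effect of one new example with that of one random cut, and bounds the latter through the pseudo-dimension. It would be interesting to see whether a finer comparison can remove the factor $\log(en/d)$ without chaining.

\begin{thebibliography}{99}

\bibitem[Adams \& Nobel(2010)]{adams2010}
Adams, T.~M. and Nobel, A.~B.
Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling.
\emph{Annals of Probability}, 38, 2010. arXiv:1010.3162.

\bibitem[Blumer et~al.(1989)]{blumer1989}
Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M.~K.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36:929--965, 1989.

\bibitem[Campos et~al.(2026)]{campos2026}
Campos, M.~J. de~A., Fernandes, G., and Rodrigues, V. de~O.
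A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC.
arXiv:2608.30246, 2026.

\bibitem[Catoni(2007)]{catoni2007}
Catoni, O.
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
IMS Lecture Notes--Monograph Series 56, 2007. arXiv:0712.0248.

\bibitem[Cheng et~al.(2023)]{cheng2023}
Cheng, X., Cao, Y., Li, X., An, B., and Feng, L.
Weakly supervised regression with interval targets.
In \emph{ICML}, 2023. arXiv:2306.10458.

\bibitem[Cour et~al.(2011)]{cour2011}
Cour, T., Sapp, B., and Taskar, B.
Learning from partial labels.
\emph{Journal of Machine Learning Research}, 12:1501--1536, 2011.

\bibitem[Csik\'os \& Mustafa(2020)]{csikos2020}
Csik\'os, M. and Mustafa, N.~H.
Optimal approximations made easy.
arXiv:2008.08970, 2020.

\bibitem[Devroye(1982)]{devroye1982}
Devroye, L.
Bounds for the uniform deviation of empirical measures.
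\emph{Journal of Multivariate Analysis}, 12:72--79, 1982.

\bibitem[Drouin et~al.(2017)]{drouin2017}
Drouin, A., Hocking, T.~D., and Laviolette, F.
Maximum margin interval trees.
In \emph{NeurIPS}, 2017.

\bibitem[Hanneke(2012)]{hanneke2012}
Hanneke, S.
Activized learning: Transforming passive to active with improved label complexity.
\emph{Journal of Machine Learning Research}, 13:1469--1587, 2012.

\bibitem[Hanneke \& Shaeiri(2026)]{hanneke2026}
Hanneke, S. and Shaeiri, A.
Shattering, stars, and thresholds.
arXiv:2612.37345, 2026.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Liu \& Dietterich(2014)]{liu2014}
Liu, L.-P. and Dietterich, T.~G.
Learnability of the superset label learning problem.
In \emph{ICML}, pp.~1629--1637, 2014.

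\bibitem[Mohri et~al.(2012)]{mohri2012}
Mohri, M., Rostamizadeh, A., and Talwalkar, A.
\emph{Foundations of Machine Learning}.
MIT Press, 2012.

\bibitem[Pajor(1985)]{pajor1985}
Pajor, A.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}.
Hermann, 1985.

\bibitem[Pukdee et~al.(2025)]{pukdee2025}
Pukdee, R., Ke, Z., and Gupta, C.
Learning from interval targets.
In \emph{NeurIPS}, 2025. arXiv:2510.20925.

\bibitem[Talagrand(1994)]{talagrand1994}
Talagrand, M.
Sharper bounds for Gaussian and empirical processes.
\emph{Annals of Probability}, 22:28--76, 1994.

\bibitem[Vapnik \& Chervonenkis(1971)]{vc1971}
Vapnik, V.~N. and Chervonenkis, A.~Ya.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\end{thebibliography}

\appendix

\section{Proofs about Random Cuts}

\subsection{Proof of Lemma~\ref{lem:step}}

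Fix a nonempty cell $H$ and the points $z_1,\dots,z_j$. Put $w(g)=\prod_{i\le j}u_g(z_i)$ and $A=\sup_Hw$. For a cut $(z,r)$, let
\[
m(z,r)=\min\Bigl\{\sup_{H^+}w,\ \sup_{H^-}w\Bigr\}=\sup_{H^+}w+\sup_{H^-}w-A,
\qquad
\mu(z)=\int_0^1m(z,r)\,\mathrm dr .
\]
Averaged over $z_1,\dots,z_j$, the quantities $A$ and $P\mu$ become $\Phi_j(H)$ and $\Delta\Phi_j(H)$. In particular, $\Delta\Phi_j(H)\ge0$.

Take $\theta\in(0,1)$ and $h\in H$ with $w(h)\ge\theta A$. If $(z,r)$ separates $g\in H$ from $h$, then $m(z,r)\ge\min\{w(g),w(h)\}\ge\theta w(g)$. For given $z$, the thresholds $r$ that separate them form an interval of length $|g(z)-h(z)|$. Hence
\begin{equation}\label{eq:key}
\theta w(g)\,|g(z)-h(z)|\le\mu(z),
\end{equation}
and integrating gives $\theta w(g)\,|Pg-Ph|\le P\mu$. Since $\varphi$ is $L$-Lipschitz, it follows that
\[
\theta w(g)\,u_g(z)\le A\,u_h(z)+L\mu(z)+L\,P\mu .
\]
Take the supremum over $g$, integrate over $z$ using $Pu_h\le1$, and let $\theta\to1$:
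\[
\int\sup_{g\in H}w(g)\,u_g(z)\,\mathrm dP(z)\le A+2L\,P\mu .
\]
Averaging over $z_1,\dots,z_j$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:max}}

Let $p_k(H)$ be the probability that $H$ shatters $k$ independent random cuts. If one side of a cut $c$ shatters a list of cuts, then so does $H$. If both sides do, then $H$ also shatters the list extended by $c$. Taking expectations,
\begin{equation}\label{eq:pajor}
\Delta p_k\le p_{k+1}.
\end{equation}
Put $Q=\sum_{k=0}^dK^kp_k$. On nonempty cells we have $p_0=1$ and $p_{d+1}=0$, so
\[
Q\ge1+K\Delta Q\qquad\text{and}\qquad1\le Q\le(1+K)^d .
\]
Let $\kappa$ be the supremum of $\Psi/Q$ over nonempty cells, so that $0\le\kappa<\infty$. The function $V=\kappa Q-\Psi$ is nonnegative on all cells, whence $\Delta V\ge-V$. On nonempty cells, therefore,
\[
V\ge\kappa-1+K\Delta V\ge\kappa-1-KV .
\]
Since $Q$ is bounded, the infimum of $V$ over these cells is $0$. Thus $\kappa\le1$, and $\Psi(\G)\le Q(\G)\le(1+K)^d$.\qed

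\subsection{Proof of Theorem~\ref{thm:dev}}

If $d=0$, then $\G$ is a single function and Eq.~\eqref{eq:moment} follows from independence. Otherwise let $\rho=n/(n+d)$, and let $N\in\{0,\dots,n\}$ be random with $\Pr[N\ge j]=\rho^j$ for $0\le j\le n$. Then $\Pr[N>j]\le(n/d)\Pr[N=j]$. By telescoping and Lemma~\ref{lem:step}, the average $\Psi=\sum_{j=0}^n\Pr[N=j]\,\Phi_j$ satisfies
\[
\Psi=1+\sum_{j=0}^{n-1}\Pr[N>j]\,(\Phi_{j+1}-\Phi_j)\le1+\frac{2Ln}{d}\,\Delta\Psi
\]
on nonempty cells. Lemma~\ref{lem:max} gives $\rho^n\Phi_n(\G)\le\Psi(\G)\le(1+2Ln/d)^d$. As $\rho^{-n}\le e^d$, this proves Eq.~\eqref{eq:moment}.

For Eq.~\eqref{eq:tail} we may assume $\varepsilon\le1$. Recall the lemma of \citet{hoeffding1963}: $\log Pe^{t(Pg-g)}\le t^2/8$. It holds because the left side and its derivative vanish at $t=0$, while its second derivative is the variance of $g$ under a tilted law and so is at most $1/4$. Taking $t=4\varepsilon$ shows that $\varphi(s)=e^{4\varepsilon s-2\varepsilon^2}$ satisfies $Pu_g\le1$. On $[-1,1]$ we have $|\varphi'|\le4e^2<30$, so we can take $L=30$.

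If $Pg-P_ng>\varepsilon$, then $\prod_{i\le n}u_g(z_i)>e^{2n\varepsilon^2}$. By Markov's inequality and Eq.~\eqref{eq:moment}, the probability in Eq.~\eqref{eq:tail} is at most $(61en/d)^d\,e^{-2n\varepsilon^2}$. Finally, $61\le e^5\le(en/d)^5$.\qed

\section{Proof of Theorem~\ref{thm:model}}

Since $R(f^\star)=0$, we have $f^\star(\x)=y\in S$ almost surely. All three risks thus have minimum $0$, and $R(f)=0$ exactly when $f(\x)=y$ almost surely. Each of the other two risks vanishes exactly when
\[
0=\Pr[f(\x)\notin S]=\E\bigl[1-\gamma(\x,y,f(\x))\bigr].
\]
Almost surely, the integrand is zero where $f(\x)=y$ and, by Eq.~\eqref{eq:amb}, positive elsewhere. So this condition also says that $f(\x)=y$ almost surely.\qed

\section{Proof of Theorem~\ref{thm:main}}

Let $z=(\x,S)$ range over the possible examples. Apply Eq.~\eqref{eq:tail}, each time with failure probability $\delta/3$, to three classes: the first hinge class divided by $M$, the second divided by $M'$, and the single function $1-\psi_{\mathrm{LM}}(f^\star(\x),S)/(M+M')$. Their pseudo-dimensions are at most $d$, $d'$, and $0$, and $k\mapsto k\log(en/k)$ is increasing on $[0,n]$. If a divisor is zero, the corresponding loss vanishes and that application is omitted.

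Write $\eta=\sqrt{\log(3/\delta)/(2n)}$ and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. With probability at least $1-\delta$, both of the following hold:
\begin{align*}
\sup_{f\in\F}\bigl(\Rpsi(f)-\Rhat(f)\bigr)
&\le M\sqrt{\frac{3d\log\frac{en}{d}}{n}}+M'\sqrt{\frac{3d'\log\frac{en}{d'}}{n}}+(M+M')\eta,\\
\Rhat(f^\star)-\Rpsi(f^\star)&\le(M+M')\eta .
\end{align*}
Take $f=\widehat f$ in the first line, add the second, and use $\Rhat(\widehat f)\le\Rhat(f^\star)$.\qed

\section{Proof of Corollary~\ref{cor:fast}}

Take $\varphi(s)=1+s$, so that $L=1$ and $Pu_g=1$. If $g$ vanishes on the sample, then $\prod_{i\le n}u_g(z_i)=(1+Pg)^n\ge2^{nPg}$. By Eq.~\eqref{eq:moment} and Markov's inequality, with probability at least $1-\delta/2$ all such $g\in\G$ satisfy
\[
n\,Pg\le d\log_2(3en/d)+\log_2(2/\delta).
\]
Almost surely $\Rhat(f^\star)=0$, so both hinge losses of $\widehat f$ vanish on the sample. Apply the displayed bound to the two rescaled hinge classes, multiply by $M$ and $M'$, and add.\qed

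\end{document}
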